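\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\good}{\mathcal{E}}

\begin{document}

\title{The exchange rate between information and reward in bandit problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Infomax strategies play a bandit game by reducing the entropy of the largest mean reward. We determine how much reward this objective guarantees, for arbitrary strategies. Take a fixed number of Bernoulli arms with independent priors whose densities are continuous and positive on $[0,1]$. Among strategies that come within $d\le1$ nats of the most information attainable in $T$ pulls, the worst Bayesian regret is $(\Gamma+o(1))\ln^2T+\Theta(Td)$, where $\Gamma\ln^2T$ is Lai's minimal regret. Approximate information maximization therefore guarantees asymptotically optimal regret exactly when its error is $o(\ln^2T/T)$. For Gaussian arms with priors comparable to a standard normal law, the same formula holds up to a factor $\sqrt{\ln T}$ in the term $Td$. For a continuum of Gaussian arms with an unknown baseline, under a curvature condition and a parametric learning rate, the two goals conflict: every information maximizer has regret of order at least $T^{2/3}$, although $\sqrt T$ is attainable. We find the trade-off between these two scales up to constants.
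\end{abstract}

\maketitle

\paragraph*{Introduction.}
An agent that learns by acting must divide its effort between collecting rewards and collecting information. The Infomax principle proposes to pursue information alone, about a well-chosen quantity~\cite{infotaxis}. For multi-armed bandits, Reddy, Celani and Vergassola chose the value of the largest mean reward, and asked when information is a valid proxy for reward~\cite{reddy}. The same quantity drives max-value entropy search in Bayesian optimization~\cite{mes}.

The evidence so far concerns particular one-step rules. The Lai and Robbins scaling was derived heuristically for greedy entropy reduction~\cite{reddy}, and then by Barbier-Chebbah, Vestergaard and Masson for its analytic approximation, AIM~\cite{aim}. With Boursier, they later proved it for a simplified AIM rule on Gaussian arms~\cite{aimproof}. Information-directed sampling also has regret guarantees, but its criterion contains the regret explicitly~\cite{ids}. These results leave open whether good play is a consequence of the objective, and how accurately the objective must be met. Other learning goals give reason for doubt, since identifying the best arm quickly forces a large regret~\cite{bubeck}.

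Here we compare information and regret over all strategies. We first recall the regret bounds and define the information shortfall of a strategy. We then give the exchange rate for finitely many arms, and show how it changes for a continuum. All proofs are in the Supplemental Material.

There are $K\ge2$ arms with unknown means $\mu_1,\dots,\mu_K$, drawn independently from continuous densities $\rho_1,\dots,\rho_K$. We treat two games:
\begin{itemize}
\item[(B)] Bernoulli rewards, with each $\rho_i$ bounded above and below by positive constants on $[0,1]$;
\item[(G)] Gaussian rewards of unit variance, with each $\rho_i$ bounded above and below by positive multiples of the standard normal density.
\end{itemize}
Write $\mu^*=\max_i\mu_i$, $\mu^*_{-j}=\max_{i\ne j}\mu_i$ and $\Delta_j=\mu^*-\mu_j$. A strategy $\pi$ makes $T$ pulls. It may be randomized and may depend on $T$. If it pulls arm $j$ a total of $n_j(t)$ times up to time $t$, its Bayesian regret is
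\begin{equation}
\Reg(\pi)=\sum_j\E[\Delta_j\,n_j(T)].
\end{equation}
Let $\kl(x,y)$ be the Kullback-Leibler divergence between the reward laws of means $x$ and $y$, and let $v(x)$ be the reward variance at mean $x$. A uniformly good strategy needs asymptotically at least $\ln T/\kl(\mu_j,\mu^*)$ pulls of a suboptimal arm $j$~\cite{lairobbins}. On average over the prior, small gaps dominate, and Lai~\cite{lai} found that $\min_\pi\Reg(\pi)\sim\Gamma\ln^2T$, with
\begin{equation}\label{Gamma}
\Gamma=\frac12\sum_j\E\big[v(\mu^*_{-j})\,\rho_j(\mu^*_{-j})\big].
\end{equation}
For Bernoulli arms with uniform priors, $\Gamma=\frac{K-1}{2(K+1)}$.

\paragraph*{Information shortfall of a bandit strategy.}
Let $p_{\max}$ be the posterior density of $\mu^*$ after the $T$ pulls, and let $S_T=-\int p_{\max}\ln p_{\max}$ be its entropy. This is the functional used in Refs.~\cite{reddy,aim}. We define the \emph{shortfall} of $\pi$ as
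\begin{equation}\label{shortfall}
D(\pi)=\E^{\pi}S_T-\inf_{\pi'}\E^{\pi'}S_T .
\end{equation}
It is the mutual information between $\mu^*$ and the data that $\pi$ fails to collect, compared with the best experiment of the same length. A strategy with $D=0$ is an exact information maximizer, and in games (B) and (G) backward induction provides one. The definition places no value on the rewards received.

\paragraph*{Results.}
With finitely many arms, the shortfall controls the regret.

\begin{theorem}\label{finite}
Fix $K$ and the priors. Put $T'=T$ in game \textup{(B)} and $T'=T\sqrt{\ln T}$ in game \textup{(G)}. There are constants $c,C>0$ such that the following hold as $T\to\infty$, with error terms uniform in $\pi$ and $d$.

\textup{(a)} Every strategy satisfies
\begin{equation}\label{main}
\Reg(\pi)\le(\Gamma+o(1))\ln^2T+C\,T'D(\pi).
\end{equation}

\textup{(b)} For each fixed $x>0$ and each arm $j$, every strategy satisfies
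\begin{multline}\label{mainLR}
\E\Big[\Big(n_j(T)-\frac{\ln T}{\kl(\mu_j,\mu^*)}\Big)_{+};\ \Delta_j\ge x\Big]\\
\le C\,TD(\pi)+o(\ln T).
\end{multline}

\textup{(c)} For every $d\in[0,1]$, some strategy with $D(\pi)\le d$ has $\Reg(\pi)\ge(\Gamma-o(1))\ln^2T+c\,Td$.
\end{theorem}

By (a), an experimenter who only wants to measure $\mu^*$, and does so optimally, has the same regret to leading order as the best reward-maximizing player. By (b), a shortfall $o(\ln T/T)$ also enforces the Lai and Robbins allocation, on average over instances with a gap bounded below. For Bernoulli arms, (a) and (c) combine into
\begin{equation}
\sup_{D(\pi)\le d}\Reg(\pi)=(\Gamma+o(1))\ln^2T+\Theta(Td).
\end{equation}
Thus a tolerance $d$ guarantees asymptotically optimal Bayesian regret if and only if $d=o(\ln^2T/T)$.

The proof never computes the optimal entropy. It uses three estimates on the price of a pull (Sec.~\ref{price}). A spare pull can always be turned into at least $c/T$ nats. Losing a pull early in the game costs at most $C\sqrt{\ln T}/T$ nats. Finally, an arm that is best with probability $p$ can be replaced by a simulation, at a cost of order $p\ln T$ nats. Pulls of an unlikely arm are therefore paid for in shortfall.

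The difficulty is that $\pi$ may pull an arm many times before it has the data to see that the arm is poor. We handle this by running an auxiliary strategy, a \emph{scout}, ahead of $\pi$ on the same rewards. The scout supplies the missing data, and only those of its pulls that $\pi$ does not repeat are charged. We show that a strategy with small shortfall repeats nearly all of them (Secs.~\ref{scouts} and~\ref{scale}).

We next turn to a continuum of arms. Let $a$ range over a compact metric space, with unit Gaussian noise and mean reward
\begin{equation}\label{contmodel}
\mu(a)=\theta_0+\theta_1u(a)+g(a).
\end{equation}
Here $u$ is a fixed continuous function, $g$ is a random continuous function with $\E\max|g|<\infty$, and $\theta_0,\theta_1$ are standard normal. The three random terms are independent. Define $\mu^*$, $\Reg$ and $D$ as before, and put $G(x)=\max_a[xu(a)+g(a)]$. We assume:
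\begin{itemize}
\item[(C1)] with positive probability, $G$ is twice continuously differentiable with $G''>0$ on some open interval;
\item[(C2)] for every $n$, some strategy uses $n$ pulls to choose an arm $\hat a$ with $\E[(\mu^*-\mu(\hat a))^2]=O(n^{-2})$.
\end{itemize}
Condition (C1) expresses that the best arm moves smoothly when the rewards are tilted. It fails for finitely many arms, where $G$ is piecewise linear. Both conditions hold for $\mu(a)=\theta_0+\langle\theta,a\rangle$ on the unit sphere of $\mathbb R^k$, $k\ge3$, with a standard normal prior.

\begin{theorem}\label{continuum}
In the model \eqref{contmodel}, assume \textup{(C1)} and \textup{(C2)}. There are constants $c,C>0$ such that, for large $T$ and $C\sqrt T\le r\le cT^{2/3}$,
\begin{equation}\label{tradeoff}
c\,\frac{T}{r^2}\le\inf_{\Reg(\pi)\le r}D(\pi)\le C\,\frac{T}{r^2}.
\end{equation}
Some strategy has regret at most $C\sqrt T$, while every strategy with $D(\pi)\le T^{-1/3}$ has regret at least $cT^{2/3}$.
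\end{theorem}

Over-exploration by Infomax in linear bandits was noted in Ref.~\cite{aimbroad}, because opposite arms carry the same information. The unknown baseline $\theta_0$ removes that symmetry, and the obstruction here is different. With regret $r$, the agent locates the best arm only to within $r^{-1/2}$. Curvature turns this into an uncertainty $1/r$ on $\mu^*$, which competes with the statistical error $T^{-1/2}$. The first of these steps goes back to Ref.~\cite{linear}. Trade-offs between regret and other forms of inference are studied in Refs.~\cite{simchi,geometric}.

\paragraph*{Conclusion.}
In the finite games considered here, information about the largest mean is a valid proxy for reward, down to the optimal leading constant. This is a property of the objective, shared by every sufficiently accurate way of optimizing it. On a curved continuum of arms, no improvement of the optimizer can make the same objective yield optimal regret.

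Three questions remain. We have not bounded the shortfall of AIM or of greedy Infomax, so Theorem~\ref{finite} does not by itself establish their optimality. We have not tracked how the constants depend on $K$. In the Gaussian game, where gaps are unbounded, a factor $\sqrt{\ln T}$ separates parts (a) and (c).

\clearpage
\onecolumngrid
\begin{center}{\Large\bf Supplemental material}\end{center}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Notation and posterior estimates}\label{prelim}

Throughout, $T$ is large and $L=\ln T$. The positive constants $c,C$ depend only on the game and may change from line to line. Sections~\ref{prelim}--\ref{proofone} concern games (B) and (G).

Each arm has a \emph{tape} of rewards, independent given the means, and its $n$th pull reads the $n$th entry. A \emph{state} $s$ lists the number of pulls and the total reward of each arm. We write $|s|$ for its total number of pulls, $\emptyset$ for the initial state, and $\Prob_s,\E_s$ for the posterior law at $s$. Under this law the means are independent, whichever strategy led to $s$.

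\subsection{One arm}

Consider an arm with $n$ pulls and total reward $\Sigma$. Let $w$ be the posterior density of its mean, and define the upper quantile $U(\eta)$ by $\int_{U(\eta)}^\infty w=\eta$. The density $w$ is within constant factors of a log-concave reference density $w^0$:
\begin{itemize}
\item In game (B), $w^0$ is $\mathrm{Beta}(\Sigma+1,n-\Sigma+1)$. Put $m=\Sigma/n$ (or $1/2$ if $n=0$) and $\phi(x)=\arcsin\sqrt x$.
\item In game (G), $w^0$ is $\mathcal N(m,1/(n+1))$ with $m=\Sigma/(n+1)$. Put $\phi(x)=x$.
\end{itemize}
Let $f_x$ be the reward density at mean $x$, and let $X$ be the next reward of the arm.

\begin{lemma}\label{post}
The following hold uniformly in $n$ and $\Sigma$.
\begin{enumerate}
\item[(i)] For $x\ge m$, $\int_x^\infty w\le Ce^{-n\kl(m,x)}\le Ce^{-n(x-m)^2/2}$. The same bounds hold for the lower tail when $x\le m$.
\item[(ii)] The posterior density $\bar w$ of $\phi(\mu)$ is at most $C\sqrt{n+1}$, has variance at most $C/(n+1)$, and satisfies $\int\sqrt{\bar w}\le C(n+1)^{-1/4}$.
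\item[(iii)] $(\sup w)^2\,\Var X\le C(n+1)$.
\item[(iv)] For $n\ge3$, $\int\chi^2(f_m\|f_x)\,w(x)\,dx\le C/n$.
\item[(v)] For $n\ge1$ and $\eta\le\eta'\le c$, $\ U(\eta)-U(\eta')\le C\,[1+\ln(\eta'/\eta)]/\sqrt{n\ln(1/\eta)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to prove (i)--(iv) for $w^0$.

(i) In game (B), the upper tail equals $\Prob(\mathrm{Bin}(n+1,x)\le\Sigma)\le\Prob(\mathrm{Bin}(n,x)\le\Sigma)$. Chernoff's bound applies, and the lower tail is symmetric. Game (G) is immediate. In both cases $C=1$ for $w^0$.

(ii) The density and variance bounds are immediate in game (G). In game (B), the density at $\phi(x)$ is $2\sqrt{x(1-x)}\,(n+1)\Prob(\mathrm{Bin}(n,x)=\Sigma)$, and binomial probabilities are at most $C/\sqrt{nx(1-x)}$. The variance bound follows from (i) and the Bhattacharyya bound $\kl(m,x)\ge-2\ln\cos(\phi(x)-\phi(m))\ge(\phi(x)-\phi(m))^2$. Finally, for a density of mean $b$ and variance $\varsigma^2$, Cauchy-Schwarz with weight $1+(x-b)^2/\varsigma^2$ gives $\int\sqrt{\bar w}\le\sqrt{2\pi\varsigma}$.

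(iii) A log-concave density is bounded by the inverse of its standard deviation~\cite{lovasz}. The ratio $\Var X/\Var\mu$ is $n+3$ in game (B) and $n+2$ in game (G).

(iv) In game (B), $\chi^2(f_m\|f_x)=m^2/x+(1-m)^2/(1-x)-1$, which has mean $1/n$ under $w^0$. In game (G), it equals $e^{(m-x)^2}-1$, which has mean $(1-2/(n+1))^{-1/2}-1$.

(v) Let $Q(y)$ be the upper $e^{-y}$ quantile of $w^0$. The tail function of $w^0$ is log-concave, so $Q$ is concave. By (i), $|Q(y)-m|\le\sqrt{2y/n}$ for $y\ge\ln2$. For $1\le y_1<y_2$, the slope of $Q$ over $[y_1,y_2]$ is at most its slope over $[\ln2,y_2]$, hence at most $C/\sqrt{ny_2}$. Conclude with $Q(y-C)\le U(e^{-y})\le Q(y+C)$.
\end{proof}

\subsection{The entropy and its optimal value}

Replacing $\mu^*$ by $\phi^*=\phi(\mu^*)$ leaves mutual informations, and hence shortfalls, unchanged. From now on $p_s$ is the posterior density of $\phi^*$, and $S(s)$ is its entropy.

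Let $V(s,h)$ be the least expected entropy after $h$ further pulls from $s$. It is attained by backward induction and is nonincreasing in $h$. Along any strategy, and for any fixed total budget $B$, Bellman's equation makes $V(s,B-|s|)$ a submartingale.

We have $p_s\le\sum_i\bar w_i$. By Lemma~\ref{post}(ii), we can fix $C_0$ so that the logarithmic loss
\[
\ell_s=\ln\frac{C_0\sqrt T}{p_s(\phi^*)}
\]
is nonnegative whenever $|s|\le2T$. Its mean is $S(s)+\ln(C_0\sqrt T)$. By Gibbs' inequality, replacing $p_s$ by any other density can only increase this mean. On the event that arm $i$ is best, the sub-density of $\phi^*$ is at most $\min(\bar w_i,p_s)\le\sqrt{\bar w_ip_s}$. Lemma~\ref{post}(ii) therefore gives
\begin{equation}\label{losstail}
\Prob_s(\ell_s>x,\ \mu_i=\mu^*)\le C\Big(\frac{T}{n_i+1}\Big)^{1/4}e^{-x/2},
\qquad \Prob_s(\ell_s>x)\le CT^{1/4}e^{-x/2}.
\end{equation}

\section{The price of a pull}\label{price}

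The three lemmas of this section hold at every state, however atypical.

\subsection{Gaining a pull}

\begin{lemma}\label{gain}
If $|s|<2T$, then $S(s)-V(s,1)\ge c/T$.
\end{lemma}

\begin{proof}
Let $x$ be the posterior median of $\mu^*$, let $J=\mathbf 1\{\mu^*>x\}$, and let $F_k=\Prob_s(\mu_k\le x)$. Since $\prod_kF_k=1/2$, some arm $i$ has $1-F_i\ge1/(2K)$. Let $X$ be its next reward. By independence,
\[
\Cov(J,X)=\Cov(J,\mu_i)=\Big(\prod_kF_k\Big)(1-F_i)\big(\E_s[\mu_i\mid\mu_i>x]-\E_s[\mu_i\mid\mu_i\le x]\big).
\]
The two conditional means lie at distances at least $(1-F_i)/(2\sup w_i)$ and $F_i/(2\sup w_i)$ from $x$. Hence $\Cov(J,X)\ge1/(8K\sup w_i)$. Data processing, Pinsker's inequality, Cauchy-Schwarz and Lemma~\ref{post}(iii) give
\[
I(\mu^*;X)\ge I(J;X)\ge2\Var(\E_s[J\mid X])\ge\frac{2\Cov(J,X)^2}{\Var X}\ge\frac{c}{n_i+1}.\qedhere
\]
\end{proof}

\subsection{Simulating an unlikely arm}

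\begin{lemma}\label{simulate}
Suppose a strategy makes $h$ pulls from $s$, where $|s|+h\le2T$, and ends at $s'$. If $H$ of these pulls are on arm $j$, then
\[
\frac cT\,\E_sH\le\E_sS(s')-V(s,h)+CL\big(\Prob_s(\mu_j=\mu^*)+T^{-2}\big).
\]
\end{lemma}

\begin{proof}
Put $\alpha=2\Prob_s(\mu_j=\mu^*)+T^{-2}$. Since $H\le2T$, we may assume $\alpha\le1/2$. Draw an independent copy $\tilde\mu_j$ from the posterior of arm $j$. Run the strategy, but answer its requests for arm $j$ with rewards simulated from $\tilde\mu_j$. The vector $(\mu_{-j},\tilde\mu_j)$ and the history seen by the strategy have the same joint law as in a genuine run. Let $\tilde p$ and $\tilde\ell\ge0$ be the final density and loss of this virtual run.

The simulation makes $h-H$ real pulls and reaches a real state $z$. Spending the other $H$ pulls as in Lemma~\ref{gain} shows that
\[
V(s,h)\le\E_sS(z)-\frac cT\,\E_sH .
\]

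To bound $\E_sS(z)$, predict $\phi^*$ with the density $(1-\alpha)\tilde p+\alpha p_s$. If the real and virtual maxima agree, the loss is at most $\tilde\ell+2\alpha$. They can differ only if arm $j$ is best in one of the two vectors, which has probability at most $\alpha$. In that case the loss is at most $\ell_s+\ln(1/\alpha)\le\ell_s+2L$. The mean loss is thus at most
\[
\E_s\tilde\ell+2\alpha+7L\alpha+\E_s(\ell_s-5L)_+\le\E_s\tilde\ell+CL\alpha,
\]
by Eq.~\eqref{losstail}. Gibbs' inequality gives $\E_sS(z)\le\E_sS(s')+CL\alpha$.
\end{proof}

\subsection{Losing a pull}

We hide one fabricated reward at a random place in the history. This adapts to sequential experiments the shuffling method used for sample amplification with independent data~\cite{amplify}.

\begin{lemma}\label{lose}
Let $h\ge T/4$ and $|s|+h\le2T$. Let $\ell$ be the final loss of a strategy attaining $V(s,h)$. Then
\[
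V(s,h-1)-V(s,h)\le\frac CT\,(\E_s\ell^2)^{1/2}\le\frac{C\sqrt L}{T}.
\]
\end{lemma}

\begin{proof}
Call a pull \emph{eligible} if its arm has already been pulled at least $h/(4K)$ times. At most $h/4+K$ pulls are ineligible, so every run has at least $k=\lceil h/2\rceil$ eligible pulls. Choose $l$ uniformly in $\{1,\dots,k\}$. Run the optimal strategy, but answer its $l$th eligible pull with a draw from $f_m$, where $m$ is the current center of the requested arm $i$. Predict $\phi^*$ with the density computed from the resulting history. This procedure makes $h-1$ real pulls.

Relative to a genuine run, the joint law of the means and the history has density
\[
\Lambda=\frac1k\sum_{l=1}^k\Lambda_l,\qquad\Lambda_l=\frac{f_m(X)}{f_{\mu_i}(X)}\ \text{ evaluated at the $l$th eligible pull.}
\]
In a genuine run, given the means and the past, $\Lambda_l$ has mean $1$ and variance $\chi^2(f_m\|f_{\mu_i})$. The variables $\Lambda_l-1$ are therefore orthogonal, and each has second moment at most $C/T$ by Lemma~\ref{post}(iv). Hence $\E_s(\Lambda-1)^2\le C/T^2$. By Gibbs' inequality and Cauchy-Schwarz,
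\[
V(s,h-1)-V(s,h)\le\E_s[(\Lambda-1)\ell]\le\frac CT(\E_s\ell^2)^{1/2}.
\]

Pulling the arms in turn leaves a posterior with $\Var\phi^*\le\sum_i\Var\phi(\mu_i)\le C/T$, and so with entropy at most $C-L/2$. The optimal strategy does at least as well, so $\E_s\ell\le C$. Since $\ell\ge0$, Eq.~\eqref{losstail} gives $\E_s\ell^2\le L\,\E_s\ell+\E_s[\ell^2;\ell>L]\le CL$.
\end{proof}

\section{Comparing a strategy with a scout}\label{scouts}

Fix a strategy $\pi$ with shortfall $D$, and put $t_1=\lfloor T/2\rfloor$. From now on $n_i(t)$ always counts the pulls of $\pi$.

\subsection{The comparison inequality}

A \emph{scout} is another strategy, run on the same tapes, that stops after at most $T/4$ pulls. If it pulls arm $i$ a total of $a_i$ times, its \emph{waste} is
\[
W=\sum_i\big(a_i-n_i(t_1)\big)_+ .
\]
A \emph{dismissal count} for arm $j$ is a random variable $\sigma\in\{a_j,a_j+1,\dots\}\cup\{\infty\}$ such that each event $\{\sigma=n\}$, for finite $n$, is determined by the scout's observations and the first $n$ entries of tape $j$.

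\begin{lemma}\label{master}
For every scout and every dismissal count for arm $j$,
\[
\E\big(n_j(T)-\sigma\big)_+\le C\Big[TD+\sqrt L\,\E W+TL\,\Prob(\sigma<\infty,\ \mu_j=\mu^*)+1\Big].
\]
\end{lemma}

\begin{proof}
Consider the following combined process. Run the scout and store its rewards. Then run $\pi$, answering each request from the store when possible and by a real pull otherwise. After step $t$ of $\pi$, the real state $z_t$ has counts $\max(a_i,n_i(t))$. Let $\mathcal G_t$ be generated by the rewards read so far and the random seeds. The posterior given $\mathcal G_t$ is that of $z_t$.

The number $|z_t|-t$ of unused stored rewards is nonincreasing, and equals $W$ at $t=t_1$. We can therefore define the two submartingales
\[
Y_t=V(z_t,T-|z_t|)\quad(0\le t\le t_1),\qquad Y'_t=V(z_t,T+W-|z_t|)\quad(t_1\le t\le T).
\]
They satisfy three bounds. First, $\E Y_0\ge V(\emptyset,T)$. Second, $W$ applications of Lemma~\ref{lose} give $Y_{t_1}-Y'_{t_1}\le CW\sqrt L/T$; the lemma applies because $T-t_1-W\ge T/4$. Third, $\mathcal G_T$ contains the whole history of $\pi$, so $\E Y'_T\le\E S(z_T)\le V(\emptyset,T)+D$. Together,
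\begin{equation}\label{budget}
\E[Y_{t_1}-Y_0]+\E[Y'_T-Y'_{t_1}]\le D+\frac{C\sqrt L}{T}\,\E W .
\end{equation}

Let $\tau$ be the first $t$ at which arm $j$ has count $\sigma$ in $z_t$, and $\tau=\infty$ if there is none. This is a stopping time. Since $\sigma\ge a_j$, the $(n_j(T)-\sigma)_+$ pulls to be bounded are real pulls made after $\tau$. Let $H_1$ of them occur up to step $t_1$, and $H_2$ later.

On $\{\tau<t_1\}$, apply Lemma~\ref{simulate} at $z_\tau$ to the strategy that follows the combined process up to step $t_1$ and then completes a total of $T$ pulls optimally. This gives
\[
\frac cT\,\E[H_1\mid\mathcal G_\tau]\le\E[Y_{t_1}\mid\mathcal G_\tau]-Y_\tau+CL\big(\Prob(\mu_j=\mu^*\mid\mathcal G_\tau)+T^{-2}\big).
\]
Take expectations on this event and use $\E Y_{\min(\tau,t_1)}\ge\E Y_0$:
\[
\frac cT\,\E H_1\le\E[Y_{t_1}-Y_0]+CL\big(\Prob(\sigma<\infty,\ \mu_j=\mu^*)+T^{-2}\big).
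\]
On $\{\tau<T\}$, the same argument at time $\max(\tau,t_1)$, with total budget $T+W$, bounds $\E H_2$ in terms of $\E[Y'_T-Y'_{t_1}]$. Add the two bounds and use Eq.~\eqref{budget}.
\end{proof}

\subsection{A first bound on suboptimal pulls}

Let $M_\gamma=\sum_jn_j(T)\mathbf 1\{\Delta_j\ge\gamma\}$, and let $\Delta_{\min}$ be the gap between the two largest means. The prior densities are bounded, so $\Prob(\Delta_{\min}\le x)\le Cx$. Any nonnegative variable $\xi$ with $\Prob(\xi\le x)\le Cx$ for all $x>0$ satisfies
\begin{equation}\label{invsq}
\E\max(\gamma,\xi)^{-2}\le C/\gamma .
\end{equation}
Put $x_n=6\sqrt{L/n}$ and $\gamma_0=50\sqrt{KL/T}$.

\begin{lemma}\label{crude}
For $\gamma_0\le\gamma\le1$, $\ \E M_\gamma\le CTD+CL^{3/2}/\gamma$.
\end{lemma}

\begin{proof}
Use successive elimination~\cite{evendar} as the scout. In round $n$ it pulls each surviving arm once. It then drops the arms whose average reward is more than $2x_n$ below the best surviving average. It stops when one arm remains or when $4x_n<\gamma$. It makes at most $K(1+576L/\gamma^2)\le T/4$ pulls.

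Except with probability $T^{-3}$, all averages of $n\le T$ rewards are within $x_n$ of their means. On this event the best arm survives, and arm $j$ has been dropped once $4x_n<\Delta_j$. So all arms with $\Delta_j\ge\gamma$ are dropped, and the scout makes at most $K+CL\max(\gamma,\Delta_{\min})^{-2}$ pulls. By Eq.~\eqref{invsq}, $\E W\le\E\sum_ia_i\le CL/\gamma$.

Let $\sigma_j=a_j$ if arm $j$ is dropped, and $\sigma_j=\infty$ otherwise. On the same event, $M_\gamma\le\sum_j[a_j+(n_j(T)-\sigma_j)_+]$. Lemma~\ref{master} completes the proof.
\end{proof}

\subsection{Pulls that a strategy must make}

Let $U_{i,n}(\eta)$ and $m_{i,n}$ be the quantile and center computed from the first $n$ entries of tape $i$.

\begin{lemma}\label{forced}
For $n\le T/4$, $\gamma>0$ and $0<\eta<1$,
\[
\Prob\big(n_i(t_1)\le n,\ \mu^*_{-i}+\gamma\le U_{i,n}(\eta)\big)\le\frac{5\,\E M_\gamma}{\eta T}.
\]
\end{lemma}

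\begin{proof}
The event is determined by the first $n$ entries of tape $i$, the other means and tapes, and the seed of $\pi$. Given all of these, $\mu_i>U_{i,n}(\eta)$ has probability $\eta$. When both occur, every other arm has gap at least $\gamma$, so $M_\gamma\ge t_1-n\ge T/5$. Apply Markov's inequality.
\end{proof}

\section{Excess pulls at a given gap scale}\label{scale}

We now use a scout whose pulls are nearly all forced by Lemma~\ref{forced}. Put $\lambda=\exp((\ln L)^2)$, which grows faster than any power of $L$ and more slowly than any positive power of $T$. Define the index
\[
U_{i,n}=U_{i,n}(\eta_n),\qquad\eta_n=\frac{n}{\lambda T}.
\]
This is a Bayes-UCB index~\cite{kaufmann} with a level proportional to $n/T$, as in Lai's rule~\cite{lai}. We inspect it only on the \emph{grid} that starts at $1$ and moves from $n$ to $n^+=n+\lceil n/L\rceil$. The grid has $O(L^2)$ points below $T$.

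Fix $0<\epsilon\le1/4$. For an arm with $\Delta_j\ge T^{-1/2}$, put
\[
k_j=\kl(\mu_j+\epsilon\Delta_j,\ \mu^*-2\epsilon\Delta_j),\qquad Z_j=\sup\{n\ge1:\ m_{j,n}>\mu_j+\epsilon\Delta_j\},
\]
with $Z_j=0$ if the set is empty. Define the \emph{quota} $\nu_j$ as the first grid point larger than
\begin{equation}\label{quota}
Z_j+\Delta_j^{-2}+\frac{\ln(\lambda^2T\Delta_j^2)}{k_j}.
\end{equation}
For $\nu_j\le n\le T$, Lemma~\ref{post}(i) bounds the posterior mass of arm $j$ above $\mu^*-2\epsilon\Delta_j$ by $C/(\lambda^2T\Delta_j^2)<\eta_n$. Hence
\begin{equation}\label{pastquota}
U_{j,n}<\mu^*-2\epsilon\Delta_j\qquad(\nu_j\le n\le T).
\end{equation}

\begin{lemma}\label{scalebound}
For $\lambda^2/\sqrt T\le\delta\le1$, with $C$ independent of $\epsilon$,
\[
\E\big[(n_j(T)-\nu_j)_+;\ \epsilon\Delta_j\ge\delta\big]\le CTD+\frac{CL\ln\lambda}{\delta\sqrt{\ln(T\delta^2)}}.
\]
\end{lemma}

\begin{proof}
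\emph{The scout.} Let $N$ be the first grid point with $x_N\le\delta$. Then $N\le CL/\delta^2\le T/\lambda^3$. The scout pulls each arm once, and then repeatedly selects an arm of largest index. If the selected arm has count $n<N$, the scout pulls it up to count $n^+$; we call these pulls a \emph{batch}. If the selected arm has count $N$, the scout stops, and we call this arm $i^\circ$. The scout makes at most $KN\le T/4$ pulls.

Let $\good$ be the event that $|U_{i,n}-\mu_i|\le x_n$ for all arms and all grid points $n\le N$. By Lemma~\ref{post}(i), $|U_{i,n}-m_{i,n}|\le\sqrt{5L/n}$ always, and $\Prob(|\mu_i-m_{i,n}|>\sqrt{10L/n})\le CT^{-5}$. Thus $\Prob(\good^c)\le T^{-3}$.

\emph{Mistaken selections.} Call a selection of arm $i$ at count $n$ \emph{mistaken} if $U_{i,n}<\mu^*_{-i}$. Then some other arm $k$, at its current count $n'$, has $U_{k,n'}\le U_{i,n}<\mu_k$. On $\good$, this implies the event
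\[
F_n=\big\{\text{for some $i\ne k$ and some grid point $n'\le N$:}\ \ U_{k,n'}<\mu_k\ \text{ and }\ |\mu_i-\mu_k|\le x_n+x_{n'}\big\}.
\]
The event $U_{k,n'}<\mu_k$ has probability $\eta_{n'}$. The mean $\mu_i$ is independent of arm $k$ and has a bounded density. Since $\eta_{n'}x_{n'}\le\eta_Nx_N\le\eta_Nx_n$, a union bound gives $\Prob(F_n)\le CL^2\eta_Nx_n$.

Let $W_1$ be the number of pulls in batches that follow mistaken selections. Sums over grid points $n<N$ satisfy
\begin{equation}\label{gridsums}
\sum(n^+-n)\le N,\qquad\sum\frac{n^+-n}{\sqrt n}\le C\sqrt N,\qquad\sum\frac{n^+-n}{n}\le CL.
\end{equation}
Using $\eta_N\le1/\lambda$, we obtain
\begin{equation}\label{mistakes}
\E W_1\le\frac{CL^3}{\lambda\delta}+1,\qquad T\,\Prob(F_N)\le\frac{CL^3}{\lambda\delta}.
\end{equation}

\emph{The waste.} Put $\gamma=\delta/\lambda\ge\gamma_0$ and $y=\ln(T\delta^2)$. Note that $y\le L$ and $y\le\ln(1/\eta_N)$. Consider a batch of arm $i$, from $n$ to $n^+$, whose selection was not mistaken.

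If the batch is entirely wasted, then $n_i(t_1)\le n$ and $\mu^*_{-i}\le U_{i,n}$. Either the event of Lemma~\ref{forced} holds with $\eta=\lambda^3\eta_n\le1/\lambda$, or $\mu^*_{-i}$ lies between $U_{i,n}(\lambda^3\eta_n)-\gamma$ and $U_{i,n}(\eta_n)$. The variable $\mu^*_{-i}$ is independent of tape $i$ and has a bounded density. By Lemma~\ref{post}(v), the total probability of the two cases is at most
\[
\frac{5\,\E M_\gamma}{\lambda^2n}+C\gamma+\frac{C\ln\lambda}{\sqrt{ny}}.
\]
By Eq.~\eqref{gridsums}, such batches contribute at most $CL\lambda^{-2}\E M_\gamma+CN\gamma+C\ln\lambda\sqrt{N/y}$ to $\E W$.

If the batch is partly wasted, then $n<n_i(t_1)<n^+$. This happens at most once for each arm and wastes at most $n/L$ pulls. When $\mu_i\ge\mu^*_{-i}+\gamma$, it forces $M_\gamma\ge T/5$, so this case contributes at most $CN\,\E M_\gamma/T\le\lambda^{-2}\E M_\gamma$. Otherwise, on $\good$, we have $-x_n\le\mu_i-\mu^*_{-i}<\gamma$. Since $x_n>\delta>\gamma$, it follows that
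\[
n/L=36x_n^{-2}\le36\max(\delta,|\mu_i-\mu^*_{-i}|)^{-2}.
\]
By Eq.~\eqref{invsq}, this case contributes at most $C/\delta$.

Add $W_1$, the $K$ initial pulls and the contribution of $\good^c$. Lemma~\ref{crude} gives $\E M_\gamma\le CTD+CL^{3/2}\lambda/\delta$. Since $\lambda$ exceeds every power of $L$, we conclude that
\begin{equation}\label{waste}
\sqrt L\,\E W\le TD+\frac{CL\ln\lambda}{\delta\sqrt y}.
\end{equation}

\emph{The dismissal count.} Put $b=U_{i^\circ,N}-\delta$. If $j\ne i^\circ$, let $\sigma$ be the first grid point $n\in[a_j,N]$ with $U_{j,n}<b$. Put $\sigma=\infty$ if there is none or if $j=i^\circ$.

Suppose that $\good$ holds, $\sigma<\infty$ and arm $j$ is best. Then
\[
U_{j,\sigma}<b\le\mu_{i^\circ}\le\mu_j\le U_{j,\sigma}+x_\sigma,
\]
so $F_N$ holds. Therefore $\Prob(\sigma<\infty,\ \mu_j=\mu^*)\le\Prob(F_N)+T^{-3}$.

Suppose instead that $\good$ holds, $F_N$ fails and $\epsilon\Delta_j\ge\delta$. The last selection is not mistaken, so $U_{i^\circ,N}\ge\max(\mu^*_{-i^\circ},\mu_{i^\circ}-\delta)$ and $b\ge\mu^*-2\delta$. Also $U_{j,N}\le\mu_j+\delta\le\mu^*-3\delta<b$. Hence $j\ne i^\circ$ and $\sigma\le N$. By Eq.~\eqref{pastquota}, $\sigma\le\max(a_j,\nu_j)$, and every selection of arm $j$ at a count of at least $\nu_j$ is mistaken. It follows that $\sigma\le\nu_j+W_1$.

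The expectation in the lemma is thus at most
\[
\E(n_j(T)-\sigma)_++\E W_1+T\big(\Prob(F_N)+T^{-3}\big).
\]
Lemma~\ref{master} and Eqs.~\eqref{mistakes} and~\eqref{waste} give the claim.
\end{proof}

\section{Proof of Theorem~\ref{finite}}\label{proofone}

\subsection{Upper bounds}

Fix $\epsilon$ and put $\Delta_0=\lambda^2/(\epsilon\sqrt T)$. We split the regret into three parts.

\emph{Gaps below $\Delta_0$.} By Lemma~\ref{crude}, these contribute at most
\[
T\gamma_0\,\Prob(\Delta_{\min}<\gamma_0)+\gamma_0\,\E M_{\gamma_0}+\int_{\gamma_0}^{\Delta_0}\E M_x\,dx\le CTD+O_\epsilon(L^{3/2}\ln\lambda).
\]

\emph{Pulls beyond the quota.} Put $e_j(x)=\E[(n_j(T)-\nu_j)_+;\ \Delta_j\ge x]$. These pulls contribute $\Delta_0e_j(\Delta_0)+\int_{\Delta_0}^\infty e_j(x)\,dx$. Lemma~\ref{scalebound} with $\delta=\epsilon x$ gives
\[
\Delta_0e_j(\Delta_0)+\int_{\Delta_0}^1e_j(x)\,dx\le CTD+O_\epsilon(L^{3/2}\ln\lambda).
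\]
In game (B) there are no larger gaps. In game (G), use $e_j(x)\le e_j(1)$ for $1\le x\le4\sqrt L$, and $e_j(x)\le T\,\Prob(\Delta_j\ge x)\le CTe^{-x^2/4}$ beyond. This adds $C\sqrt L\,TD+O_\epsilon(L\ln\lambda)$.

\emph{Pulls within the quota.} These contribute at most $\E[\Delta_j\nu_j;\ \Delta_j\ge\Delta_0]$, which does not depend on $\pi$. The quota is at most $1+1/L$ times the quantity in Eq.~\eqref{quota}, plus $1$.

The averages $\bar X_{j,n}$ of tape $j$ satisfy the maximal Chernoff bound $\Prob(\sup_{n\ge l}\bar X_{j,n}>\mu_j+x\mid\mu)\le e^{-lx^2/2}$. In both games, $m_{j,n}-\mu_j\le(\bar X_{j,n}-\mu_j)_++|\mu_j|/n$. Hence $\E[Z_j\mid\mu]=O_\epsilon(\Delta_j^{-2}+|\mu_j|/\Delta_j)$, and the first two terms of Eq.~\eqref{quota} contribute $O_\epsilon(L)$.

For the last term, the identity $\kl(x,x')=\int_x^{x'}(z-x)\,dz/v(z)$ gives $k_j\ge(1-3\epsilon)^2\Delta_j^2/(2\bar v)$, where $\bar v$ is the maximum of $v$ on $[\mu_j,\mu^*]$. For fixed $\alpha>0$, gaps larger than $\alpha$ contribute $O_\alpha(L)$. Conditioning on $\mu^*_{-j}$, the other gaps contribute at most
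\[
\frac{2(1+1/L)}{(1-3\epsilon)^2}\ \E\int_{\Delta_0}^{\alpha}\bar v\,\rho_j(\mu^*_{-j}-\Delta)\,\ln(\lambda^2T\Delta^2)\,\frac{d\Delta}{\Delta}.
\]
Here $\int_{\Delta_0}^\alpha\ln(\lambda^2T\Delta^2)\,d\Delta/\Delta\sim L^2/4$. The factor $\bar v\rho_j$ is bounded and tends to $v(\mu^*_{-j})\rho_j(\mu^*_{-j})$ as $\Delta\to0$. Let $T\to\infty$ and then $\alpha\to0$, and sum over $j$. By dominated convergence, pulls within the quota contribute at most $((1-3\epsilon)^{-2}\Gamma+o(1))L^2$.

No error term depends on $\pi$, and the coefficient of $D$ does not depend on $\epsilon$. Letting $\epsilon\to0$ slowly proves part (a).

For part (b), we may assume $x\le1$. Lemma~\ref{scalebound} gives $e_j(x)\le CTD+o(L)$, and Eq.~\eqref{quota} gives
\[
\limsup_{T\to\infty}\frac1L\,\E\Big[\Big(\nu_j-\frac{L}{\kl(\mu_j,\mu^*)}\Big)_+;\ \Delta_j\ge x\Big]\le\E\Big[\frac1{k_j}-\frac1{\kl(\mu_j,\mu^*)};\ \Delta_j\ge x\Big].
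\]
Since $1/k_j\le32/x^2$ on this event, the right side tends to $0$ with $\epsilon$. This proves part (b).

\subsection{Lower bound}

We need Lai's bound~\cite{lai}: uniformly over strategies,
\begin{equation}\label{lailower}
\Reg(\pi)\ge(\Gamma-o(1))L^2 .
\end{equation}
We include a short derivation under our assumptions on the priors.

Restrict $\mu^*_{-j}$ to a compact interval in the interior of the range of means, and let $T^{-1/2}\le\Delta\le1/L$. Consider the instances $\mu$ and $\mu'$ in which arm $j$ has means $\mu^*_{-j}-\Delta$ and $\mu^*_{-j}+\epsilon\Delta$. Let $R$ and $R'$ be the expected regrets of $\pi$ on them. The Bretagnolle-Huber inequality~\cite{book} states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$. With $A=\{n_j(T)\ge T/2\}$, it gives
\[
\kl(\mu_j,\mu'_j)\,\E[n_j(T)\mid\mu]\ge\ln\frac{\epsilon T\Delta}{4(R+R')}\ge\ln(T\Delta^2)-\ln\frac{4L}{\epsilon}-\frac{\Delta(R+R')}{L}.
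\]
The second step uses $\ln z\le\ln L+z/L$. Uniformly in our range, $\kl(\mu_j,\mu_j')\sim(1+\epsilon)^2\Delta^2/(2v(\mu^*_{-j}))$ and $\rho_j(\mu_j)\sim\rho_j(\mu'_j)\sim\rho_j(\mu^*_{-j})$.

Multiply by $2(1+\epsilon)^{-2}v(\mu^*_{-j})\rho_j(\mu^*_{-j})/\Delta$, integrate over $\Delta$, average over the other means, and sum over $j$. The left side becomes at most $(1+o(1))\Reg(\pi)$. The two subtracted terms become $O_\epsilon(L\ln L)$ and $O_\epsilon(\Reg(\pi)/L)$. The first term becomes $((1+\epsilon)^{-2}\Gamma'+o(1))L^2$, where $\Gamma'$ is Eq.~\eqref{Gamma} restricted to the compact interval. Enlarging the interval and letting $\epsilon\to0$ proves Eq.~\eqref{lailower}.

Next we remove the factor $\sqrt L$ from Lemma~\ref{lose} at the initial state. Let $T/2\le h\le T$, and take a strategy attaining $V(\emptyset,h)$, with final loss $\ell$. Let $A$ be the event that it pulls the best arm fewer than $h/2$ times. Apply Lemma~\ref{crude} at horizon $h$, with zero shortfall and $\gamma=T^{-1/4}$:
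\[
\Prob(A)\le\Prob(\Delta_{\min}<\gamma)+2\,\E M_\gamma/h\le CT^{-1/4}.
\]
The first bound of Eq.~\eqref{losstail} gives $\E[\ell^2;A^c]\le C$. The second gives $\E[\ell^2;A]\le L^2\Prob(A)+\E[\ell^2;\ell>L]\le C$. By Lemma~\ref{lose},
\[
V(\emptyset,h-1)-V(\emptyset,h)\le C/T .
\]

Now let $k=\lfloor cTd\rfloor$, with $c$ small. Follow a strategy attaining $V(\emptyset,T-k)$, and then pull arm $1$ for the last $k$ steps. The shortfall is at most $Ck/T\le d$. By Eq.~\eqref{lailower} at horizon $T-k\ge T/2$, the regret is at least $(\Gamma-o(1))L^2+k\,\E\Delta_1$. Since $\E\Delta_1>0$, this proves part (c). \qed

\section{Proof of Theorem~\ref{continuum}}

In this section $S_T$ is again the entropy of $\mu^*$ itself. Put $S_0=\frac12\ln\frac{2\pi e}{T+1}$. Let $A_t$ be the arm pulled at time $t$ and $X_t$ its reward.

\subsection{Low regret leaves entropy}

\begin{lemma}\label{curved}
Assume \textup{(C1)}. For $r\ge1$, every strategy with $\Reg(\pi)\le r$ has $\E S_T\ge S_0+c\min(1,T/r^2)$.
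\end{lemma}

\begin{proof}
Let $\mathcal H$ consist of the history and the function $g$. Given $\mathcal H$, the pair $(\theta_0,\theta_1)$ is Gaussian. Given also $\theta_1$, the variable $\theta_0$ has mean $\sum_t[X_t-\theta_1u(A_t)-g(A_t)]/(T+1)$ and variance $1/(T+1)$. Since $\mu^*=\theta_0+G(\theta_1)$,
\[
\sqrt{T+1}\,\mu^*=\psi(\theta_1)+Z,\qquad\psi(x)=\sqrt{T+1}\,G(x)+\frac{\sum_t[X_t-xu(A_t)-g(A_t)]}{\sqrt{T+1}},
\]
where $Z$ is standard normal and independent of $(\mathcal H,\theta_1)$. Conditioning reduces entropy, so
\[
\E S_T\ge S_0+I\big(\theta_1;\psi(\theta_1)+Z\mid\mathcal H\big).
\]
Let $\theta_1'$ be a conditionally independent copy of $\theta_1$ given $\mathcal H$. By Pinsker's inequality and the triangle inequality, the information term is at least half the mean squared total variation distance between $\mathcal N(\psi(\theta_1),1)$ and $\mathcal N(\psi(\theta_1'),1)$. Therefore
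\begin{equation}\label{spread}
\E S_T\ge S_0+c\,\E\min\big(1,|\psi(\theta_1')-\psi(\theta_1)|^2\big).
\end{equation}

By (C1) and countable additivity, there are constants $x_0$ and $\alpha,\kappa>0$ for which the event
\[
B=\big\{\kappa\le G''\le1/\kappa\ \text{on}\ [x_0-2\alpha,x_0+2\alpha]\big\}\cap\{|\theta_1-x_0|\le\alpha\}
\]
has probability $p_0>0$. On $B$, put $u^*=G'(\theta_1)$, so that $|u^*|\le\max|u|$. For every arm $a$ and $|z|\le\alpha$,
\[
(\theta_1+z)u(a)+g(a)\le G(\theta_1+z)\le G(\theta_1)+zu^*+\frac{z^2}{2\kappa}.
\]
Taking $z$ to be a small constant multiple of $u(a)-u^*$ gives $\mu^*-\mu(a)\ge c(u(a)-u^*)^2$.

The inverse variance of $\theta_1$ given $\mathcal H$ is the Schur complement
\[
q=1+\sum_tu(A_t)^2-\frac{(\sum_tu(A_t))^2}{T+1}=1+\min_b\Big[b^2+\sum_t(u(A_t)-b)^2\Big].
\]
On $B$, the choice $b=u^*$ gives $1\le q\le C+C\sum_t(\mu^*-\mu(A_t))$. The last sum has mean at most $r$, and $\sqrt q\,(\theta_1-\E[\theta_1\mid\mathcal H])$ is standard normal. By Markov's inequality, for a large constant $C_1$ the event
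\[
B'=B\cap\{q\le C_1r\}\cap\big\{\sqrt q\,|\theta_1-\E[\theta_1\mid\mathcal H]|\le C_1\big\}
\]
has probability at least $p_0/2$.

On $B'$, consider the points $x$ within distance $\alpha/\sqrt q$ of $\theta_1$. There $\psi''\ge\kappa\sqrt T$, and the conditional density of $\theta_1'$ is at least $c\sqrt q$. On a side of $\theta_1$ where $\psi'(\theta_1)(x-\theta_1)\ge0$, we have $\psi(x)-\psi(\theta_1)\ge\kappa\sqrt T(x-\theta_1)^2/2$. With conditional probability at least $c$, the copy $\theta_1'$ falls in the outer half of this side. Then
\[
\psi(\theta_1')-\psi(\theta_1)\ge\frac{\kappa\alpha^2\sqrt T}{8q}\ge\frac{c\sqrt T}{r}.
\]
Equation~\eqref{spread} completes the proof.
\end{proof}

\subsection{Matching strategies}

For $1\le n\le T/2$, use (C2) to choose $\hat a$ in $n$ pulls, and play $\hat a$ from then on. The average of the last $T-n$ rewards estimates $\mu^*$ with mean squared error at most $1/(T-n)+C/n^2$. The Gaussian law has the largest entropy for a given variance, so this strategy satisfies
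\begin{equation}\label{commit}
\Reg\le C\Big(n+\frac Tn\Big),\qquad\E S_T\le S_0+C\Big(\frac nT+\frac T{n^2}\Big).
\end{equation}
The choice $n=\lceil\sqrt T\rceil$ gives regret at most $C\sqrt T$. The choice $n=\lceil T^{2/3}\rceil$, together with Lemma~\ref{curved}, gives
\[
S_0\le\inf_\pi\E S_T\le S_0+CT^{-1/3}.
\]
Every strategy with $\Reg(\pi)\le r$ therefore has
\[
D(\pi)\ge c\min(1,T/r^2)-CT^{-1/3}.
\]
This proves the lower bound in Eq.~\eqref{tradeoff}. It also shows that $D(\pi)\le T^{-1/3}$ forces $\Reg(\pi)\ge cT^{2/3}$.

For the upper bound, take $n$ to be a small constant multiple of $r$ in Eq.~\eqref{commit}. If $r$ is at least a large multiple of $\sqrt T$, the regret is at most $r$. If also $r\le T^{2/3}$, the shortfall is at most $CT/r^2$. \qed

\subsection{The sphere}

Let $\mu(a)=\theta_0+\langle\theta,a\rangle$ on the unit sphere of $\mathbb R^k$, with $k\ge3$. Take $u(a)=a_1$ and $g(a)=\sum_{i\ge2}\theta_ia_i$. Then $G(x)=(x^2+\sum_{i\ge2}\theta_i^2)^{1/2}$, so (C1) holds.

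For (C2), pull the coordinate vectors and their opposites equally often. Taking differences gives an estimate $\hat\theta$ whose error is centered Gaussian, independent of $\theta$, with variance $O(1/n)$. The arm $\hat a=\hat\theta/|\hat\theta|$ has gap
\[
\tfrac12|\theta|\,\big|\hat a-\theta/|\theta|\big|^2\le2|\hat\theta-\theta|^2/|\theta|.
\]
Since $\E|\theta|^{-2}<\infty$ for $k\ge3$, its mean square is $O(n^{-2})$.

\end{document}
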